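# The Complexity of Optimizing Deep Chains of Computations With and Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence guarantees for deep networks and for trajectory optimization typically degrade exponentially with the depth $\tau$. We determine when this is necessary. We bound the smoothness of the problem through the cost-to-go matrices of dynamic programming, and deduce that differential dynamic programming has optimal oracle complexity for finding stationary points. For uniformly controllable layers, this complexity is $\Theta(\varepsilon^{-2})$ passes at every depth. Any algorithm that fixes its parameters before each forward pass needs $\tau$ times as many, up to a logarithm. Gradient, Gauss-Newton and Newton methods with the usual safeguards need $2^{\Omega(\tau)}$ iterations on a width-one residual network that differential dynamic programming trains in $O(\log(1/\varepsilon))$ iterations.

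## 1 Introduction

Training a deep network and planning through a learned model both require optimizing the parameters of a long composition of maps. When the maps expand distances, derivatives explode [3, 17]. Roulet and Harchaoui [21] propagate smoothness constants through such a chain of computations. For $\tau$ layers with Lipschitz constant $\ell>1$, the resulting guarantee for gradient descent scales as $\ell^{2\tau}$. They also express gradient, Gauss-Newton and Newton steps as linear-quadratic problems solved by dynamic programming; see also [8].

Differential dynamic programming (DDP) [16, 11, 23] solves the same kind of subproblem, but applies the solution as a feedback law during the next forward pass. It is a standard planner and has been used to train networks [13]. Its advantage over Newton-type methods has long been debated [18, 12]. The local rates agree [18, 2]. The global bounds of Roulet et al. [22] treat DDP as a perturbed Gauss-Newton method and are exponential in $\tau$ for both when $\ell>1$. Psenka et al. [20] show, for linear dynamics, that treating the states as variables removes the exponential growth of the smoothness constant. The closest work is that of Pfrommer et al. [19], who prove polynomial bounds for a simplified DDP-like method under a stabilizability assumption. To our knowledge, these works leave two questions open. What is the optimal complexity of the problem? Is feedback necessary to attain it?

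We answer both by combining the two ingredients of [21]: we propagate the smoothness estimates in the metric defined by the dynamic programming recursion. The product of Lipschitz constants is then replaced by a stabilization constant $\kappa$, which is bounded for uniformly controllable layers. For $L$-smooth layers, $M$-smooth costs and initial value $\Delta$, the number of passes needed to find an $\varepsilon$-stationary trajectory is
$$\Theta\Big(\big(M+L\sqrt{\kappa M\Delta}\big)\,\Delta/\varepsilon^2\Big),$$
and DDP attains it. Without feedback, every algorithm loses a factor of nearly $\tau$, and the classical ones lose an exponential factor.

Sec. 2 states the problem and Sec. 3 describes the oracles. Sec. 4 gives the smoothness estimates, the convergence rates and the lower bounds. Sec. 5 presents the exponential separation on a residual network. Proofs are in the Appendix.

## 2 Problem formulation

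### 2.1 Chains and objectives

Given an input $x_0$ and parameters $u=(u_1;\ldots;u_\tau)$, a chain computes
$$x_t=\phi_t(x_{t-1},u_t),\qquad t=1,\ldots,\tau. \tag{1}$$
We group the variables into stages $z_t=(x_{t-1};u_t)$ and $z_{\tau+1}=x_\tau$. The input $x_0$ is fixed and is not counted as a variable. Writing $z(u)$ for the trajectory generated by $u$, we minimize
$$F(u)=h(z(u)),\qquad h(z)=\sum_{t=1}^{\tau+1}h_t(z_t).$$
This covers an output loss with weight decay as well as running costs in control.

Throughout, $h$ is nonnegative with an $M$-Lipschitz gradient, and each $\phi_t$ has an $L$-Lipschitz Jacobian. The initial point satisfies $F(u^0)\le\Delta$. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_p$ is the $\ell^p$ norm of the Euclidean norms of the blocks.

### 2.2 Stationarity

For any $z$, let $A_t$ and $B_t$ be the Jacobians of $\phi_t$ at $z_t$ with respect to the state and the parameters. Let $T(z)$ be the space of sequences $w$, with stages $w_t=(y_{t-1};v_t)$ and $w_{\tau+1}=y_\tau$, such that
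$$y_0=0,\qquad y_t=A_ty_{t-1}+B_tv_t. \tag{2}$$

**Definition 2.1.** The residual $\operatorname{res}(z)$ is the norm of the orthogonal projection of $\nabla h(z)$ on $T(z)$. The point $z$ is *$(\delta,\varepsilon)$-stationary* if
$$\sum_t\|x_t-\phi_t(z_t)\|^2\le\delta^2\qquad\text{and}\qquad\operatorname{res}(z)\le\varepsilon .$$
When $\delta=0$, we call $z$ an *$\varepsilon$-stationary trajectory*.

This is the usual Karush-Kuhn-Tucker criterion: the residual is the smallest norm of the gradient of the Lagrangian over all multipliers for (1). On trajectories it is at most $\|\nabla F\|$, and the two vanish together. We show in Sec. 4.4 that no algorithm has a depth-free guarantee for $\|\nabla F\|$ itself.

### 2.3 Stabilization constant

**Definition 2.2.** Along $z(u)$, define
$$\kappa(u)=\max_{1\le t\le\tau}\ \max_{\|y_t\|=1}\ \min_{v_{t+1},\ldots,v_\tau}\ \sum_{s=t}^\tau\|y_s\|^2+\sum_{s=t+1}^\tau\|v_s\|^2,$$
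where $y_s=A_sy_{s-1}+B_sv_s$ for $s>t$. The class $\mathcal P(M,L,\kappa,\Delta)$ consists of the problems above for which $\kappa(u)\le\kappa$ whenever $F(u)\le\Delta$.

Thus $\kappa(u)$ is the cost of letting later layers absorb a unit perturbation. Suppose that $\|A_t\|\le\ell$.

1. If $B_tB_t^\top\succeq\sigma^2I$ for all $t$, one layer can cancel the perturbation, so
$$\kappa(u)\le1+\ell^2/\sigma^2. \tag{3}$$
2. If $\|B_t\|\le\ell$ and the controllability Gramian of every $k$ consecutive layers is at least $\sigma^2I$, then $k$ layers can cancel it. In this case $\kappa(u)$ is bounded in terms of $k,\ell,\sigma$ alone.
3. In all cases, taking $v=0$ gives $\kappa(u)\le\sum_{j<\tau}\ell^{2j}$.

## 3 Oracles

### 3.1 Passes

A *pass* queries each pair $(\phi_t,h_t)$ once, in order, and receives their values and all their derivatives. Each query point may depend on all earlier answers. A pass is *open-loop* if $u$ is chosen beforehand and the query points are the stages of $z(u)$. Automatic differentiation of any order at fixed parameters is an open-loop pass.

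Algorithms may be randomized, use exact arithmetic, and return the point of their last pass. As usual in oracle complexity, the dimensions are unrestricted.

### 3.2 Dynamic programming

Choose symmetric matrices with $I\preceq W_t\preceq\chi I$, and consider
$$w=\operatorname*{arg\,min}_{w'\in T(z)}\ \langle\nabla h(z),w'\rangle+\frac12\sum_{t=1}^{\tau+1}w_t'^\top W_tw'_t. \tag{4}$$
The $W_t$ may be identity matrices, or rescaled stage Hessians regularized in both states and parameters. The cost-to-go functions are $V_\tau(y)=\nabla h_{\tau+1}^\top y+\frac12y^\top W_{\tau+1}y$ and
$$V_{t-1}(y)=\min_v\Big\{\nabla h_t^\top(y;v)+\tfrac12(y;v)^\top W_t(y;v)+V_t(A_ty+B_tv)\Big\}. \tag{5}$$
By induction, $V_t(y)=\frac12y^\top C_ty+c_t^\top y+\text{const}$, and the minimizer in (5) is $v=K_ty+k_t$. The matrices $C_t$ and $K_t$ do not depend on $\nabla h$.

An open-loop method moves to $u+\gamma v$, where $v$ is the parameter part of $w$. DDP instead performs the rollout
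$$u_t^+=u_t+\gamma k_t+K_t(x_{t-1}^+-x_{t-1}),\qquad x_t^+=\phi_t(x^+_{t-1},u_t^+),\qquad x_0^+=x_0. \tag{6}$$

**Algorithm 1 (one iteration of DDP).**

1. Compute $K_t$, $k_t$ and $w$ by (5).
2. Starting from $\gamma=1/M$, halve $\gamma$ until the rollout (6) satisfies
$$F(u^+)\le F(u)+\tfrac\gamma2\langle\nabla h(z),w\rangle. \tag{7}$$
3. Replace $u$ by $u^+$.

## 4 Optimization complexity

### 4.1 Smoothness estimates

Following Hauser [9], we view the rollout as a map from $T(z)$ back to the set of trajectories. The next proposition bounds its curvature.

**Proposition 4.1.** *Let $z=z(u)$ and $\bar\kappa=\chi\kappa(u)$. For every $\gamma\ge0$, the rollout satisfies*
$$\|z^+-z-\gamma w\|\le\tfrac12L\sqrt{\bar\kappa}\,\|z^+-z\|^2. \tag{8}$$
*Moreover, (7) holds for all $\gamma\le1/(4\Lambda(u))$, where*
$$\Lambda(u)=M+L\min\big\{\sqrt{\bar\kappa}\,\|\nabla h(z)\|,\ 16\,\bar\kappa^{9/2}\|\nabla h(z)\|_\infty\big\}.$$

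### 4.2 Convergence rate to a stationary point

The usual descent argument on manifolds [5] now applies.

**Theorem 4.2.** *On $\mathcal P(M,L,\kappa,\Delta)$, Algorithm 1 finds an $\varepsilon$-stationary trajectory within $16\chi\Lambda\Delta/\varepsilon^2$ iterations, where*
$$\Lambda=M+L\sqrt{2\chi\kappa M\Delta}.$$
*If every $h_t$ is $G$-Lipschitz, one may also take $\Lambda=M+16(\chi\kappa)^{9/2}LG$. The same bounds hold with the constant step-size $1/(4\Lambda)$, which uses one pass per iteration.*

The second bound covers objectives that grow with the depth. If $\Delta=\tau\Delta_0$ and $\varepsilon^2=\tau\varepsilon_0^2$, the number of iterations is still independent of $\tau$.

When $\kappa$ is large, one can relax (1), as in multiple shooting [4] and lifted training [7, 20]. Adding virtual controls [15] reduces this case to the previous one.

**Corollary 4.3.** *Assume $\|A_t\|\le\ell$ everywhere, with no assumption on $\kappa$. For $\delta>0$, a $(\delta,\varepsilon)$-stationary point can be found within*
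$$16\Big(M+L\sqrt{2M\Delta}+\frac{2L\ell\Delta}{\delta}\Big)\frac{\Delta}{\varepsilon^2}$$
*iterations of one pass each.*

### 4.3 Convergence rate to a minimum

**Corollary 4.4.** *For $\varepsilon\le\Delta$, Algorithm 1 reaches $F-\inf F\le\varepsilon$ within $\lceil N\rceil$ iterations in each of the following cases.*

*(i) The cost $h$ depends only on the states, $\inf h=0$, $\|\nabla h\|^2\ge2\mu h$, $\|A_t\|\le\ell$ and $B_tB_t^\top\succeq\sigma^2I$. With $\vartheta=1+(1+\ell)^2/\sigma^2$,*
$$N=\frac{8\chi\vartheta}{\mu}\Big(M\log\frac\Delta\varepsilon+2L\sqrt{2\chi\vartheta M\Delta}\Big).$$

*(ii) The problem is in $\mathcal P(M,L,\kappa,\Delta)$, $h$ is $\mu$-strongly convex and $8\kappa L^2M\Delta\le\mu^2$. Then*
$$N=24\chi^{3/2}\frac M\mu\log\frac\Delta\varepsilon.$$

Case (i) is the global convergence setting of [22], with the exponential factor removed. Case (ii) allows costs on the parameters and layers that are not surjective. It is a quantitative form of the classical sufficiency argument by convexity [14].

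### 4.4 Lower bounds

Below, $c$ and $M_0$ are positive absolute constants. An algorithm *solves* a class if it succeeds with probability at least $1/2$ on each member.

**Theorem 4.5.** *Let $\kappa\ge2$, $\tau\ge1+\log_2\kappa$, $0\le\delta\le\frac15\sqrt{\Delta/M}$ and $\varepsilon\le c\sqrt{M\Delta}$. Any algorithm that solves $(\delta,\varepsilon)$-stationarity on the problems of depth $\tau$ in $\mathcal P(M,L,\kappa,\Delta)$ with $\|A_t\|\le2$ needs at least*
$$c\,\Big(M+L\min\Big\{\sqrt{\kappa M\Delta},\ \frac\Delta\delta\Big\}\Big)\frac\Delta{\varepsilon^2}$$
*passes.*

Theorem 4.2 with $W_t=I$ and Corollary 4.3 match this bound in all six parameters. The next result shows that open-loop passes cannot match it.

**Theorem 4.6.** *Let $\tau\ge2$ and $\varepsilon\le1/200$. Any algorithm that uses only open-loop passes and solves $\varepsilon$-stationarity on the problems of depth $\tau$ in $\mathcal P(M_0,1,17,1)$ needs at least*
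$$\frac{c\,\tau}{\varepsilon^2\log(\tau/\varepsilon)}$$
*passes. This holds even for scalar states.*

**Remarks.**

1. DDP needs $O(\varepsilon^{-2})$ passes on this class. One rollout can be simulated by $\tau$ open-loop passes, the $t$-th of which reveals $x_t^+$. Theorem 4.6 is therefore tight up to the logarithm.
2. The residual cannot be replaced by $\|\nabla F\|$. For $x_t=2x_{t-1}+u_t$ with a cost on $x_\tau$ only, we have $\kappa\le5$ and $\|\nabla F\|\ge2^{\tau-1}\|\nabla h\|$. By Fact B.1 below, reaching $\|\nabla F\|\le\varepsilon$ takes $\Omega(4^\tau M\Delta/\varepsilon^2)$ passes for any algorithm.

## 5 Application

Consider a residual softplus network of width one, with trainable biases and $x_0=0$:
$$x_t=a(x_{t-1})+u_t,\qquad a(x)=2x+\log\frac{1+e^x}{2}.$$
We study either a square loss with weight decay or a tracking cost:
$$F(u)=\tfrac12x_\tau^2+\tfrac12\|u\|^2\qquad\text{or}\qquad F(u)=\tfrac12\sum_{t=1}^\tau x_t^2. \tag{9}$$
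Both have minimum zero. We start from $u^0=(\frac12,-a(\frac12),0,\ldots,0)$. Its states are $(\frac12,0,\ldots,0)$, and $F(u^0)\le2$.

**Definition 5.1.** A step from $u$ to $u+v$ is *safeguarded* if $F(u)\le2$, $F(u+v)\le2$, and at least one of the following is at most $2$:

1. the Gauss-Newton model of $F$ around $u$, evaluated at $u+v$;
2. the second-order Taylor expansion of $F$ around $u$, evaluated at $u+v$;
3. the midpoint value $F(u+v/2)$.

The first two tests cover descent methods built on the Gauss-Newton and Newton oracles of [21], with any regularization and any step-size in $[0,2]$. They also cover trust regions and cubic regularization. The third covers any search direction, provided $F$ stays at most $2$ along the step.

**Theorem 5.2.** *For every $\tau\ge2$ and either objective in (9):*

*(i) Algorithm 1 with $W_t=I$ satisfies $F(u^j)\le2e^{-j/1920}$.*

*(ii) Any sequence of safeguarded steps from $u^0$ needs at least $2^{\tau/2}/304$ steps to reach $F\le1/32$.*

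For the tracking cost, (4) with $W_t=I$ is exactly a regularized Gauss-Newton oracle. The exponential gap then comes only from the way its solution is applied. In particular, the exponential dependence on depth in [21, 22] is unavoidable for the open-loop methods analyzed there.

## A Smoothness computations

Fix $u$. Let $R_ty$ be the response to a perturbation $y$ of the state $x_t$. Its stages up to $t$ are zero. Its later stages are generated from $y_t=y$ by $v_s=K_sy_{s-1}$ and $y_s=A_sy_{s-1}+B_sv_s$. Write
$$Sd=\sum_{t=1}^\tau R_td_t,\qquad\Gamma=2\bar\kappa^{3/2},\qquad G=\|\nabla h(z)\|_\infty.$$

**Lemma A.1.** *The following bounds hold.*

*(i) $\|Sd\|\le\sqrt{\bar\kappa}\,\|d\|_1$.*

*(ii) $\|Sd\|_p\le\Gamma\|d\|_p$ for $p\in\{1,2,\infty\}$.*

*(iii) $\|w\|_\infty\le2\Gamma^2G$.*

*Proof.* (i) Apply (5) without the linear terms. It shows that $y^\top C_ty$ is the least value of $\sum_{s>t}w_s'^\top W_sw'_s$ over continuations $w'$ of $y_t=y$, and that $R_ty$ attains it. Hence
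$$\|y\|^2\le\|R_ty\|^2\le y^\top C_ty\le\bar\kappa\|y\|^2. \tag{10}$$
The triangle inequality gives (i).

(ii) We use the cost-to-go as a Lyapunov function, as is standard [1]. Along $R_ty$, set $E_s=y_s^\top C_sy_s$. Then $\|(R_ty)_s\|^2\le E_{s-1}$, and
$$E_s\le E_{s-1}-\|y_{s-1}\|^2\le(1-1/\bar\kappa)E_{s-1}.$$
For $s>t$ it follows that
$$\|(R_ty)_s\|\le\sqrt{\bar\kappa}\,(1-1/\bar\kappa)^{(s-t-1)/2}\|y\|.$$
These coefficients sum to at most $\Gamma$, so Young's convolution inequality gives (ii).

(iii) With the linear terms present, the optimal continuation from $y$ is $w^0+R_ty$, where $w^0$ is the optimal continuation from $0$. Since $R_ty$ minimizes the quadratic part, it is $W$-orthogonal to $w^0$. Therefore $c_t^\top y=\langle\nabla h,R_ty\rangle$, and $\|c_t\|\le\Gamma G$ by (ii) with $p=1$.

Take the inner product of the optimality condition of (5) at $y=0$ with $k_t$. Since $W_t\succeq I$ and $C_t\succeq I$,
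$$\|k_t\|^2+\|B_tk_t\|^2\le G\|k_t\|+\Gamma G\|B_tk_t\|.$$
Both norms are thus at most $G\sqrt{1+\Gamma^2}$. Finally, $w$ is the sum of the sequence with stages $(0;k_t)$ and of $S(B_tk_t)_t$. As $\Gamma\ge2$,
$$\|w\|_\infty\le(1+\Gamma)\sqrt{1+\Gamma^2}\,G\le2\Gamma^2G.\qquad\square$$

**Lemma A.2.** *Let $g\ge0$ be continuous on $[0,\gamma]$, with $g(0)=0$ and $g(\gamma')\le\gamma'b+\rho g(\gamma')^2/2$. If $\gamma\rho b\le1/4$, then $\rho g(\gamma)<1$ and $g(\gamma)\le2\gamma b$.*

*Proof.* The equality $\rho g(\gamma')=1$ would give $1\le1/4+1/2$. By continuity, $\rho g<1$ throughout. Hence $g(\gamma)\le\gamma b+g(\gamma)/2$. $\square$

**Proof of Proposition 4.1.** Let $\zeta=z^+-z$. By Taylor's formula,
$$x_t^+-x_t=A_t(x^+_{t-1}-x_{t-1})+B_t(u_t^+-u_t)+d_t,\qquad\|d_t\|\le\tfrac L2\|\zeta_t\|^2. \tag{11}$$
Substituting (6) and using linearity gives
$$\zeta=\gamma w+Sd,\qquad\|d\|_1\le\tfrac L2\|\zeta\|^2.$$
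Lemma A.1(i) yields (8).

Set $\eta=-\langle\nabla h,w\rangle$. Optimality in (4) gives $\eta=\sum_tw_t^\top W_tw_t\ge\|w\|^2$, and so $\|w\|\le\|\nabla h\|$. Smoothness of $h$ gives
$$F(u^+)-F(u)\le-\gamma\eta+\langle\nabla h,Sd\rangle+\tfrac M2\|\zeta\|^2. \tag{12}$$
We claim that, for $\gamma\le1/(4\Lambda(u))$,
$$\|\zeta\|\le2\gamma\|w\|,\qquad\langle\nabla h,Sd\rangle\le\tfrac12(\Lambda(u)-M)\|\zeta\|^2. \tag{13}$$
Given (13), the right side of (12) is at most $-\gamma\eta+2\Lambda(u)\gamma^2\eta\le-\gamma\eta/2$, which is (7).

Suppose first that $\Lambda(u)=M+L\sqrt{\bar\kappa}\|\nabla h\|$. Then (13) follows from (8) and Lemma A.2 with $\rho=L\sqrt{\bar\kappa}$ and $b=\|w\|$.

Otherwise $\Lambda(u)=M+2\Gamma^3LG$. Lemma A.1 gives
$$\|\zeta\|_\infty\le2\gamma\Gamma^2G+\tfrac12\Gamma L\|\zeta\|_\infty^2,$$
so $\Gamma L\|\zeta\|_\infty<1$ by Lemma A.2. Consequently,
$$\|Sd\|\le\tfrac12\Gamma L\|\zeta\|_\infty\|\zeta\|\le\tfrac12\|\zeta\|,\qquad\langle\nabla h,Sd\rangle\le G\|Sd\|_1\le\tfrac12\Gamma LG\|\zeta\|^2.$$
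These two inequalities imply (13). $\square$

## B Optimization complexity proofs

### B.1 Upper bounds

**Proof of Theorem 4.2.** The optimal value of (4) is $-\eta/2$. Testing (4) with the projection of $-\nabla h/\chi$ on $T(z)$ shows that $\eta\ge\operatorname{res}(z)^2/\chi$. By Proposition 4.1, the accepted step-size is at least $1/(8\Lambda(u))$. Hence
$$F(u^+)\le F(u)-\frac{\operatorname{res}(z)^2}{16\chi\Lambda(u)}. \tag{14}$$
A nonnegative $M$-smooth function satisfies $\|\nabla h\|^2\le2Mh$. Thus $\Lambda(u)\le\Lambda$ along the iterations, for either definition of $\Lambda$. Summing (14) proves the bound. The constant step-size also satisfies (7), so the same argument applies to it. $\square$

**Proof of Corollary 4.3.** Let $\theta=\delta\sqrt{M/(2\Delta)}$. Add parameters $s_t$, initialized at zero. Use the layers $\phi_t+\theta s_t$ and the cost $h+\frac M2\|s\|^2$. The constants $L,M,\Delta$ are unchanged, and (3) gives $\sqrt\kappa\le1+\ell/\theta$.

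Apply Theorem 4.2 with $\chi=1$. The violation of (1) is $\theta\|s\|\le\theta\sqrt{2\Delta/M}=\delta$. The tangent space of the new problem contains $T(z)\times\{0\}$, so its residual bounds $\operatorname{res}(z)$. $\square$

**Proof of Corollary 4.4.** (i) Take $y=\nabla h$ and $v_t=B_t^\dagger(y_t-A_ty_{t-1})$. This element of $T(z)$ has squared norm at most $\vartheta\|\nabla h\|^2$. Hence
$$\operatorname{res}^2\ge\|\nabla h\|^2/\vartheta\ge2\mu F/\vartheta.$$
Also $\kappa\le\vartheta$ by (3). With $b=L\sqrt{2\chi\vartheta M}$, inequality (14) becomes
$$F^+\le F-\frac{\mu F}{8\chi\vartheta(M+b\sqrt F)}.$$
We integrate this recursion as in [22]. The function $\Phi(s)=M\log s+2b\sqrt s$ is increasing and concave, with $\Phi'(s)=(M+b\sqrt s)/s$. Each iteration therefore lowers $\Phi(F)$ by at least $\mu/(8\chi\vartheta)$, which gives the bound.

(ii) Let $z$ be an iterate and $z+\zeta$ any other trajectory. Define $d$ by (11), and define $S$ using $W_t=I$. Then $\zeta-Sd\in T(z)$, so
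$$\operatorname{dist}(\zeta,T(z))\le\tfrac12L\sqrt\kappa\,\|\zeta\|^2.$$
By assumption, $L\sqrt\kappa\|\nabla h\|\le\mu/2$. Strong convexity now gives
$$h(z+\zeta)-h(z)\ge-\operatorname{res}(z)\|\zeta\|+\tfrac\mu4\|\zeta\|^2\ge-\operatorname{res}(z)^2/\mu.$$
Thus $\operatorname{res}^2\ge\mu(F-\inf F)$. Conclude by (14), using $\Lambda(u)\le M+\sqrt\chi\,\mu/2\le\frac32\sqrt\chi\,M$. $\square$

### B.2 Lower bound for arbitrary passes

**Fact B.1** ([6, Theorem 2], with $p=1$). *There is an absolute constant $c_0>0$ with the following property. For any $L',\Delta',\varepsilon>0$ and any randomized algorithm with access to all derivatives, there is a smooth $q$, with $L'$-Lipschitz gradient and $q(0)-\inf q\le\Delta'$, on which the algorithm needs at least $c_0L'\Delta'/\varepsilon^2$ queries to reach $\|\nabla q\|\le\varepsilon$ with probability $1/2$.*

**Proof of Theorem 4.5.** We take $u^0=0$. At the cost of one query we may assume that $q(0)=0$. Zero layers with the cost $\Delta+q(u_1)$ give a lower bound of order $M\Delta/\varepsilon^2$.

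For the other term, set $G=\sqrt{M\Delta}$. Let $A=2^m\ge1$ be the largest power of two such that
$$A\le\min\{\sqrt{3\kappa}/2,\ \Delta/(5G\delta)\}.$$
Let $q\ge-\Delta/4$ have an $AGL$-Lipschitz gradient. Use scalar states with
$$x_1=\frac{q(u_1)}{AG},\qquad x_t=2x_{t-1}\quad(2\le t\le m+1),$$
and zero layers afterwards. The only cost acts on $s=x_{m+1}$:
$$h(s)=\begin{cases}\Delta+Gs,&s\ge-\Delta/(2G),\\[2pt] \frac M2\big(s+\frac{3\Delta}{2G}\big)^2,&\text{otherwise.}\end{cases}$$
This cost is nonnegative and $M$-smooth, and the layers are $L$-smooth. Also $F(0)=\Delta$ and $\kappa(u)\le\sum_{j\le m}4^j\le4A^2/3\le\kappa$.

At a $(\delta,\varepsilon)$-stationary point, the Cauchy-Schwarz inequality gives
$$x_{m+1}\ge\frac{q(u_1)}G-\frac{2A\delta}{\sqrt3}\ge-\frac{\Delta}{2G}.$$
Hence $h'=G$ there. Testing the residual with the element of $T(z)$ generated by $v_1=\nabla q(u_1)$ gives
$$\varepsilon^2\ge\frac{\|\nabla q\|^2}{1+\frac43\|\nabla q\|^2/G^2}.$$
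For $\varepsilon\le G/2$, this implies $\|\nabla q(u_1)\|\le2\varepsilon$.

Each pass makes one query to $q$, so Fact B.1 gives a lower bound of order $AGL\Delta/\varepsilon^2$. Since $AG\ge\frac1{10}\min\{\sqrt{\kappa M\Delta},\Delta/\delta\}$, the larger of the two lower bounds proves the theorem. The extra query is absorbed by taking $c$ small. $\square$

### B.3 Lower bound for open-loop passes

We now prove Theorem 4.6. Each stage contains a chain of hidden directions in the style of [6]. Progress at one stage causes a small unknown perturbation, which later layers amplify. Feedback cancels this perturbation, but an open-loop pass loses access to almost all later stages.

**Construction.** Set
$$K=\lfloor1/(2\cdot10^4\varepsilon^2)\rfloor,\qquad m=\tau K,\qquad n=2560m^2,\qquad s=100\varepsilon/\sqrt\tau.$$
States are scalar, with $x_0=0$. The parameters are $u_t=(p_t,b_t)$, with $p_t\in(\mathbb R^n)^K$ and $b_t\in\mathbb R$, and $u^0=0$.

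Draw independently uniform unit vectors $e_{t,i}\in\mathbb R^n$ and uniform coefficients $\theta_{t,i,k}\in[0,1]$, for $t\le\tau$, $i\le K$ and $k\le m$. For $p=(p^1;\ldots;p^K)$, put
$$\alpha_{t,i}(p)=\frac{\langle e_{t,i},p^i\rangle}{\sqrt{1+\|p^i\|^2}},\qquad\alpha_{t,0}=1.$$

Fix smooth functions $\psi$ and $\omega$ with values in $[0,1]$. The function $\psi$ is nondecreasing, vanishes below $1/8$ and equals one above $1/4$. The function $\omega$ is nonincreasing in $|x|$, equals one on $[-\frac12,\frac12]$ and vanishes outside $[-1,1]$. Define $h_{\tau+1}=0$ and
$$q_t(p)=\sum_{i=1}^K\psi(\alpha_{t,i-1})(1+\alpha_{t,i}),\qquad h_t(x,p)=2K-\omega\Big(\frac x{\sqrt K}\Big)q_t(p)+\frac{x^2+\|p\|^2}2.$$
We have $0\le q_t\le2K$. Each block $p^i$ appears in at most two terms, so $\|\nabla q_t\|=O(\sqrt K)$ and $\|\nabla^2q_t\|=O(1)$. Thus $h$ is nonnegative and $M_0$-smooth for an absolute constant $M_0$.

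Consider the nested closed sets
$$D_k=\Big\{(x,\alpha):\ |x|\le(2-k/m)\sqrt K,\ \ \alpha\ge(1+k/m)/16\Big\},\qquad0\le k\le m.$$
For $k\ge1$, choose a smooth $\xi_k$ equal to one on $D_k$ and zero outside $D_{k-1}$, with first and second derivatives of size $O(m^2)$. The layers are
$$\phi_t(x,p,b)=3x+b+f_t(x,p),\qquad f_t(x,p)=\beta\sum_{i,k}\theta_{t,i,k}\,\xi_k(x,\alpha_{t,i}(p)).$$
Take $\beta$ to be a small absolute constant times $s/(Km^3)$. Then $f_t$ and each of its partial sums have first and second derivatives of norm at most $s\le1$. In particular $2\le\partial_x\phi_t\le4$, and $\kappa\le17$ by (3).

The rescaled problem with layers $s\phi_t(\cdot/s)$ and cost $s^2h(\cdot/s)$ has $L\le1$ and initial value at most $2K\tau s^2\le1$. It therefore belongs to $\mathcal P(M_0,1,17,1)$. Rescaling multiplies the residual by $s$. We work before rescaling, where success means $\operatorname{res}\le\sqrt\tau/100$.

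**Step 1: stationary points complete half of the chains.** The vector $\nabla h$ has no $b$-components. It can be made to satisfy (2) by adding $b$-components of total norm at most $6\|\nabla h\|$. Hence $\operatorname{res}\ge\|\nabla h\|/7$. At a successful point, at least $\tau/2$ of the stages $t\le\tau$ therefore have $\|\nabla h_t\|\le1/10$.

We claim that at such a stage,
$$|x|\le1/10\qquad\text{and}\qquad\alpha_{t,i}\ge1/4\ \text{ for all }i. \tag{15}$$
The first inequality follows from $|\partial_xh_t|\ge|x|$, or from $x_0=0$ if $t=1$. In particular, $\omega=1$ at this point.

Suppose that $i$ is the first index with $\alpha=\alpha_{t,i}<1/4$. Then $\partial q_t/\partial\alpha_{t,i}\ge1$. Set $r=\sqrt{1+\|p^i\|^2}$ and $\nu=r^{-1}\partial q_t/\partial\alpha_{t,i}\ge1/r$. The gradient in block $i$ is
$$p^i-\nu\,(e_{t,i}-\alpha p^i/r),$$
where the vector in parentheses has norm at most one. Taking the norm of this gradient, and then its inner product with $e_{t,i}$, gives
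$$\|p^i\|\le\nu+\tfrac1{10},\qquad\nu(1-\alpha^2)\le\tfrac1{10}+r\alpha.$$
The second inequality forces $\alpha\ge-1/10$, so $\alpha^2\le1/16$. Since $r\le1.1+\nu$, it then gives $\frac{15}{16}\nu\le\frac38+\frac\nu4$, and so $\nu<0.55$. It follows that $\|p^i\|<0.65$ and $r<1.2$. This contradicts $\nu\ge1/r$ and proves (15).

**Step 2: an idealized oracle.** For each layer, let $i_t$ be the number of revealed directions, initially one. Let $N_{t,i}$ be the number of revealed coefficients $\theta_{t,i,k}$, initially zero.

Use the values of $i_t$ at the start of a pass. The idealized oracle deletes the terms of $f_t$ with $i>i_t$ and the terms of $q_t$ with $i>i_t+1$. It then processes the layers in order. At layer $t$:

- it reveals each $\theta_{t,i,k}$ such that $i\le i_t$ and $(x_{t-1},\alpha_{t,i})\in D_{k-1}$;
- it reveals $e_{t,i_t+1}$ if $i_t<K$ and $(x_{t-1},\alpha_{t,i_t})\in D_m$.

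The revealed variables determine the truncated functions near the query point, and hence the answer and the next state. Each decision to reveal a variable depends only on variables already revealed and on the algorithm's randomness. The unrevealed variables therefore remain independent, with their original laws.

The true and idealized answers agree as long as $\alpha_{t,i}(p_t)<1/16$ for all $i>i_t$. Each such condition fails with probability at most $256/n$, by Chebyshev's inequality. Over $Q<m$ passes there are at most $m^2$ conditions, so they all hold with probability at least $9/10$. Call this event $\mathcal E$. We analyze the idealized process from now on.

**Step 3: a pass makes few jumps.** Say that a pass *jumps* at layer $t$ if it increases some $N_{t,i}$ by at least two.

Condition on everything revealed before the first layer $t$ at which the pass jumps. Let $i$ be the first index that jumps there, and let $N$ be the previous value of $N_{t,i}$. Then $(x_{t-1},\alpha_{t,i})\in D_{N+1}$. The unrevealed coefficient $\theta=\theta_{t,i,N+1}$ thus enters $x_t$ with weight exactly $\beta$.

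Condition also on all the other hidden variables. The pass is open-loop, so its later parameters do not depend on $\theta$. Since every layer has slope at least two, $x_{t+j}$ increases with $\theta$ at rate at least $\beta2^j$. A jump at layer $t+j+1$ requires $|x_{t+j}|\le2\sqrt K$, which has probability at most $4\sqrt K/(\beta2^j)$.

The expected number of layers at which a pass jumps is therefore at most
$$1+\sum_{j\ge0}\min\Big\{1,\frac{4\sqrt K}{\beta2^j}\Big\}\le J:=4+\log_2\frac{4\sqrt K}{\beta}=O\Big(\log\frac\tau\varepsilon\Big).$$

**Step 4: success needs many jumps.** Suppose that $\mathcal E$ holds and that the algorithm succeeds after $Q<m$ passes. Consider a stage that satisfies (15). On $\mathcal E$, all its directions were revealed before the last pass.

For each $i\le K$, let $P_i$ be the first pass in which $i\le i_t$ and $(x_{t-1},\alpha_{t,i})\in D_m$. Set $P_0=0$. By the revealing rule, $P_0<P_1<\cdots<P_K$. The count $N_{t,i}$ rises from $0$ to $m$ during passes $P_{i-1}+1,\ldots,P_i$. There are fewer than $m$ such passes, so one of them jumps at layer $t$.

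By Step 1, there are thus at least $K\tau/2=m/2$ pairs of a pass and a layer at which a jump occurs. Markov's inequality bounds the success probability by $1/10+2QJ/m$. A success probability of $1/2$ therefore requires $Q\ge m/(5J)$. The same bound holds trivially if $Q\ge m$. Since $m$ is of order $\tau/\varepsilon^2$, this proves Theorem 4.6. $\square$

## C Residual network computations

We prove Theorem 5.2. The activation satisfies $a(0)=0$, $2\le a'\le3$ and $0<a''\le1/4$. Moreover, $a''\ge1/10$ on $[-2,2]$.

For both objectives,
$$|x_t|\le\sqrt{2F(u)}\quad\text{for all }t. \tag{16}$$
This is immediate for the tracking cost. For the other objective, it follows by backward induction from
$$2|x_{t-1}|\le|a(x_{t-1})|\le|x_t|+|u_t|. \tag{17}$$

**Proof of (i).** We may take $M=1$, $L=1/4$, $\Delta=2$ and $\kappa=10$, so $\Lambda\le3$. By (14), it suffices to show that $\operatorname{res}^2\ge F/40$. For the tracking cost, the proof of Corollary 4.4(i) gives $\operatorname{res}^2\ge2F/17$.

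For the loss with weight decay, let $X=\|(x_1,\ldots,x_{\tau-1})\|$. By (17), $2X\le X+|x_\tau|+\|u\|$, and so
$$X\le|x_\tau|+\|u\|\le2\sqrt F.$$
Take the element $w'\in T(z)$ with $y_t=x_t$ and $v_t=x_t-a'(x_{t-1})x_{t-1}$. Since $|a(x)-a'(x)x|\le|x|/2$, we have $\|v-u\|\le X/2$. Therefore
$$\langle\nabla h,w'\rangle\ge x_\tau^2+\|u\|^2-\tfrac12\|u\|X\ge\tfrac12F,\qquad\|w'\|^2\le\tfrac32X^2+x_\tau^2+2\|u\|^2\le10F.$$
This gives $\operatorname{res}^2\ge F/40$. $\square$

**Proof of (ii).** We count steps in a narrow curved valley, as Jarre [10] does for the Chebyshev-Rosenbrock function.

Consider a safeguarded step $v$, with states $x_t$ before the step and $x_t^+$ after it. By (16), these states lie in $[-2,2]$. Write $\zeta_t=x_t^+-x_t$, so that $\zeta_1=v_1$. We show that
$$|v_1|\le76\cdot2^{-\tau/2}. \tag{18}$$

*The two model tests.* Let $y$ solve (2), with $A_t=a'(x_{t-1})$ and $B_t=1$. Set $e_t=\zeta_t-y_t$ and $\pi_t=A_{t+1}\cdots A_\tau\ge2^{\tau-t}$. Then $e_1=0$ and
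$$e_t=A_te_{t-1}+d_t,\qquad d_t\ge\zeta_{t-1}^2/20.$$
With $E=e_\tau=\sum_{t\ge2}\pi_td_t$, we obtain $0\le e_t\le E/\pi_t$ and
$$\sum_{t\ge2}\pi_t\zeta_{t-1}^2\le20E,\qquad\sum_{t\ge2}\pi_te_{t-1}^2\le E^2\sum_{t\ge2}\frac1{A_t^2\pi_t}\le\frac{E^2}2. \tag{19}$$

The Gauss-Newton model is at least
$$\tfrac12(x_\tau+y_\tau)^2=\tfrac12(x_\tau^+-E)^2\ge\tfrac12E^2-2E.$$
By the second-order chain rule, the Newton model adds the term $\frac12\sum_{t\ge2}\lambda_ta''(x_{t-1})y_{t-1}^2$. Here $\lambda_t=\pi_t\sum_{s\ge t}\partial_{x_s}h/\pi_s$ are the back-propagated costates. Since $\|\nabla h\|\le2$, the Cauchy-Schwarz inequality gives $|\lambda_t|\le2\sqrt{4/3}\,\pi_t\le2.4\,\pi_t$.

By $y_t^2\le2\zeta_t^2+2e_t^2$ and (19), the added term is at least $-0.3(40E+E^2)$. Both models are therefore at least $0.2E^2-14E$. If either is at most $2$, then $E\le71$. The first inequality in (19) then gives $2^{\tau-2}v_1^2\le1420$, which implies (18).

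*The midpoint test.* Let $\tilde x$ be the states generated by $u+v/2$, and set $g_t=(x_t+x_t^+)/2-\tilde x_t$. Then $g_1=0$. Using $a'\ge2$ everywhere and $a''\ge1/10$ on $[-2,2]$, induction gives
$$g_t\ge2g_{t-1}+\zeta_{t-1}^2/80\ge0.$$
If $F(u+v/2)\le2$, then $g_\tau\le4$ by (16). Hence $2^{\tau-2}v_1^2\le320$, which again implies (18).

Finally, $F\le1/32$ forces $|u_1|=|x_1|\le1/4$ by (16), whereas $u_1^0=1/2$. By (18), covering this distance takes at least $2^{\tau/2}/304$ steps. $\square$
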